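# The Quantum Query Complexity of Second-Order Cone Optimization at High Accuracy or with Many Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quantum interior point method for second-order cone optimization whose cost involves no condition number of a Newton system. The problem has $m$ variables, $n$ cones, a bounded feasible set and a given interior point, and its data are accessed by row queries. The method returns an exactly feasible point whose value is within $\delta$ of the optimum obtained by narrowing every cone by a factor $1-\epsilon$. For $n\ge m$ cones of dimension $k$ it makes $\tilde O(\sqrt{mn}\,\min\{k,\sqrt{k/\epsilon}\})$ queries, plus an additive term of at most $\tilde O(m^{5/2}\sqrt k)$. We also treat arbitrary cone dimensions. For $\epsilon,\delta$ below an absolute constant, we prove a lower bound that matches up to polylogarithmic factors in three regimes: $\epsilon\le m^{-3}$; all cone dimensions at most $1/\epsilon$; and equal dimensions with $n\ge\epsilon m^4$. The method follows a randomized central path and uses iterative refinement on inexact models of the cones.

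## 1 Introduction

A Second-Order Cone Optimization Problem (SOCOP) asks for the optimum of a linear function over the points at which several affine maps take values in Lorentz cones
$$\mathcal L^k=\{(s_0,s_1)\in\mathbb R\times\mathbb R^{k-1}:\ s_0\ge\|s_1\|\}.$$
We study the dual form
$$\max_{y\in\mathbb R^m}\{b^\top y:\ s_i(y)=c_i-A_i^\top y\in\mathcal L^{k_i}\ (i=1,\dots,n),\ \|y\|\le R\}.\tag{D}$$
The last constraint is known in advance. We call it cone $0$, with slack $(R,y)$. Linear Optimization (LO) is the case $k_i=1$.

The data consist of $K=\sum_{i\ge1} k_i$ rows. A *row query* takes $(i,j)$, possibly in superposition, and returns row $j$ of $(c_i,-A_i^\top)$. Classical algorithms need $\Omega(K)$ queries. We ask how many a Quantum Interior Point Method (QIPM) needs, and how this depends on the number of cones, their dimensions and the accuracy.

As in [8], we measure accuracy by the aperture of the cones:
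$$\mathcal D_\epsilon=\{y:\ \|s_{i1}(y)\|\le(1-\epsilon)s_{i0}(y),\ i=0,\dots,n\},\qquad \mathrm{OPT}_\epsilon=\max_{y\in\mathcal D_\epsilon}b^\top y .$$
Let $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. An *$(\epsilon,\delta)$-solution* is a classical vector $y\in\mathcal D_0$ with $b^\top y\ge \mathrm{OPT}_\epsilon-\delta$. We use a quantitative interior point condition.

**Assumption 1.** The dimensions $k_1\ge\dots\ge k_n$, the unit vector $b$ and a power of two $R\ge2$ are known. Every $s_{i0}(0)$ is positive, and $\mathcal D_\epsilon$ contains the ball $B(0,1/R)$.

Throughout, $\tilde O$ hides factors polylogarithmic in $K,m,R,1/\epsilon$ and $1/\delta$.

### 1.1 Literature Review

Kerenidis, Prakash and Szilágyi [14] proposed solving the Newton systems of an SOCOP by a quantum linear system algorithm followed by tomography. Augustino, Terlaky and Zuluaga [7] preserve feasibility despite tomography errors by using a nullspace representation. With iterative refinement (see also [13]), they state a running time of $\tilde O(\sqrt n K\theta\kappa)$. Here $\theta$ is a block-encoding normalization and $\kappa$ bounds the condition numbers of the Newton systems. They ask whether the dependence on $\kappa$ can be made polylogarithmic. Both methods return primal and dual solutions and assume preprocessed data in quantum random access memory (QRAM), an access model stronger than ours.

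For LO, Apers and Gribling [5] removed the condition number by sampling rows. Their QIPM makes $\tilde O(\sqrt n\,m^5)$ queries. They also show that cutting planes with Grover search use $\tilde O(\sqrt n\,m)$ queries, give an $\Omega(\sqrt{nm})$ lower bound, and conjecture that it is tight. For $n$ cones of dimension $k$, the cutting plane argument gives $\tilde O(m\sqrt n\,k)$. A general algorithm for LP-type problems, with quadratic dependence on the combinatorial dimension, is reported in [22]. None of these bounds is sublinear in the dimension of a cone.

### 1.2 Contributions

Define
$$q_i=\min\{k_i,\sqrt{k_i/\epsilon}\},\qquad \mathcal Q=\sum_{i\le m}q_i+\Big(m\sum_{i>m}q_i^2\Big)^{1/2},$$
where the indices range over $1,\dots,n$.

**Theorem 1.** *Under Assumption 1, a quantum algorithm finds an $(\epsilon,\delta)$-solution with probability at least $2/3$ using*
$$\tilde O\Big(\mathcal Q+\sum_{i\le m}\min\{k_i,\ m^{3/2}\sqrt{k_i}\}\Big)\tag{1}$$
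*row queries. With QRAM and unit-cost real arithmetic, its running time is at most $\mathrm{poly}(m)$ times (1).*

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ with the following property. For all $m,k_1,\dots,k_n$ and all $\epsilon,\delta\le\epsilon_0$, finding an $(\epsilon,\delta)$-solution with probability $2/3$ under Assumption 1 requires $\Omega(\mathcal Q/\log 2n)$ quantum row queries, even with $R=O(\sqrt m)$. Classically it requires $\Omega(K)$ queries.*

**Corollary 1.** *For $\epsilon,\delta\le\epsilon_0$, the two bounds match up to polylogarithmic factors if (i) $\epsilon\le m^{-3}$, or (ii) $\epsilon\le1/k_1$, or (iii) all dimensions are equal and $n\ge\epsilon m^4$.*

For $n\ge m$ cones of common dimension $k\ge1/\epsilon$, we have $\mathcal Q=\Theta(\sqrt{mK/\epsilon})$. When $\epsilon$ is very small we obtain the usual notion of accuracy.

**Corollary 2.** *If Assumption 1 holds with $\epsilon=1/R$, a feasible point within $\delta$ of the optimum of (D) can be found with $\tilde O\big(\sum_{i\le m}k_i+(m\sum_{i>m}k_i^2)^{1/2}\big)$ queries.*

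For LO this specializes to the bound conjectured in [5]. Our speedups concern $K\gg m$ and return only $y$. We claim no speedup for $m=\Theta(K)$.

The method has three ingredients.

1. A cone is learned only through a *local model*, which is accurate at one point and coarser elsewhere. Iterative refinement, in the spirit of [1, 7], removes the resulting loss.
2. Each refining problem is solved along a central path of $\tilde O(\sqrt m)$ steps. The potential is a randomized relative of the Lee–Sidford barrier [17]; see [23] for a semidefinite version of that barrier. In expectation only $\tilde O(m)$ cones need a model.
3. These cones are found on a dyadic schedule, related to the lazy updates of [11]. Geometric random shifts, as used for graphs in [18], permit an exchange argument modeled on the sampling lemma [10, 12]. It shows that the frequent searches find few cones.

Section 2 collects the quantum subroutines. Section 3 defines the models and the path, and Section 4 proves their properties. Section 5 analyzes the algorithm, Section 6 proves the lower bound, and Section 7 concludes.

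## 2 Preliminaries

Let $L=\lceil C\log(KmR/(\epsilon\delta))\rceil$ for a sufficiently large absolute constant $C$. Logarithms are natural. By repetition, each subroutine succeeds *with high probability*, meaning that it fails with probability at most $e^{-L}$. There are polynomially many calls, so these failures are negligible. We write $\|h\|_H^2=h^\top Hh$.

### 2.1 Estimating quadratic forms

**Proposition 1** (Theorems 3.1 and 5.1 in [5]). *Let $B\in\mathbb R^{k\times d}$, $k\ge d$, be given by row queries, and let $\xi\in(0,1/2)$.*

*(a) A matrix $Q_1$ with $(1-\xi)B^\top B\preceq Q_1\preceq(1+\xi)B^\top B$ can be found with $\tilde O(\sqrt{kd}/\xi)$ queries.*

*(b) If $B$ has full column rank and $v$ is given by queries, then $B^\top v$ can be estimated to error $\xi$ in the norm $\|\cdot\|_{(B^\top B)^{-1}}$ with $\tilde O(\sqrt{kd}+\sqrt k\,d\|v\|_\infty/\xi)$ queries.*

*In both cases the running time is at most $\mathrm{poly}(d)$ times the query bound.*

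If $k<d$, or a query bound exceeds $k$, we read all rows instead. The next lemma uses the separation of large and small entries from [4].

**Lemma 1.** *(a) If $\|v\|\le2$, task (b) above takes $\tilde O(\sqrt{kd/\xi})$ queries. (b) Task (a) above takes $\mathrm{poly}(d)\,\tilde O(\sqrt{k/\xi})$ queries.*

*Proof.* (a) At most $4d/\xi$ entries satisfy $v_j^2>\xi/d$. Grover search finds them all with $\tilde O(\sqrt{kd/\xi})$ queries, and we add their contributions exactly. Apply Proposition 1(b) to the rest of $v$.

(b) Use Proposition 1(a) with constant accuracy to remove the kernel and to change basis so that $I/2\preceq B^\top B\preceq2I$. Then apply part (a) to each column of $B$, with error $\xi/(8\sqrt d)$, and symmetrize. ∎

### 2.2 Scanning the cones

Suppose each cone $i>m$ has a test that uses $\tilde O(q_i)$ queries. Call $i$ *positive* if its test accepts with high probability, and *negative* if it rejects with high probability. Other cones may behave arbitrarily. We need the following form of variable-cost search [3].

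**Lemma 2.** *A set containing all positive cones and no negative cone can be found with $\tilde O\big(((N+1)\sum_{i>m}q_i^2)^{1/2}\big)$ queries, where $N$ is the size of the set returned.*

*Proof.* Split the cones into $O(\log 2K)$ classes, within each of which $q_i$ varies by at most a factor two. On an interval of $s$ cones, amplitude amplification [9] uses $\tilde O(\sqrt s)$ tests. Except with negligible probability, it either returns a cone that is not negative or correctly reports that none is positive.

Move a pointer through each class. Search consecutive intervals of lengths $1,2,4,\dots$ after the pointer until a cone is returned. Bisect that interval to obtain a returned cone with no positive cone between it and the pointer. Output this cone and advance the pointer to it.

An advance by $s$ costs $\tilde O(\sqrt s)$ tests. By Cauchy–Schwarz, a class of size $n'$ costs $\tilde O(\sqrt{n'(N+1)})$ tests. Sum over the classes. ∎

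## 3 A Randomized Central Path for SOCOPs

We use the parameters
$$\epsilon'=\frac{\epsilon}{4L},\quad \Gamma=C_1mL,\quad\gamma=\frac1{2\Gamma},\quad\beta=\frac{\delta}{8R^2},\quad \alpha=\frac1L,$$
$$p=2L^2,\quad\zeta=\frac{c}{p^2},\quad r_0=\frac1{48p},\quad \eta=\frac{c_0\alpha r_0^2}{8}.$$
Here $c_0=1/3840$, and $C_1$ and $c$ are absolute constants, sufficiently large and sufficiently small respectively.

The algorithm works in rounds $\ell\le L$. Put $\kappa_\ell=1-\epsilon+\ell\epsilon/L$ and $\mathcal D^\ell=\mathcal D_{1-\kappa_\ell}$. In Sections 3 and 4 we fix a round $\ell\ge1$ and an *anchor* $x\in\mathbb R^m$ such that
$$B(x,2\beta)\subseteq\mathcal D^{\ell-1},\qquad s_{i0}(x)>0\ \text{ for all } i.\tag{2}$$

### 3.1 Local models of the cones

Write $t_i=\kappa_\ell s_{i0}$ and $Q_i=\|s_{i1}\|^2$. We regard these as a linear and a quadratic form on $\mathbb R^{m+1}$. A point $y$ is identified with $(1,y)$ and a direction $h$ with $(0,h)$. The index $i$ is dropped when only one cone is involved.

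For a positive semidefinite form $Q$, define the quadratic forms
$$Q^\perp(v)=\min_{\tau\in\mathbb R} Q(v-\tau x),\qquad E_Q=\epsilon'Q+\gamma Q^\perp\le Q .$$
A *model* of $Q$ is a quadratic form $\tilde Q$ with $|\tilde Q-Q|\le\zeta E_Q$ everywhere.

**Lemma 3.** *A model of $Q_i$ can be computed with $\tilde O(q_i+\min\{k_i,m^{3/2}\sqrt{k_i}\})$ queries.*

*Proof.* Let $\zeta'$ be a small constant multiple of $\zeta$. Proposition 1(a) gives an approximation $Q_1$ of relative error $\zeta'\gamma$ with $\tilde O(m^{3/2}\sqrt k)$ queries. If $Q_1(x)=0$, then $Q^\perp=Q$, and $Q_1$ is a model.

Otherwise work modulo the kernel, in a $Q_1$-orthonormal basis whose first vector is proportional to $x$. The matrix of $Q$ is then within $2\zeta'\gamma$ of the identity. Use Lemma 1(a) to estimate its first diagonal entry to error $\zeta'\epsilon'$, taking $d=1$, and the rest of its first column to Euclidean error $\zeta'\sqrt{\epsilon'\gamma}$. This costs
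$$\tilde O\big(\sqrt{k/\epsilon}+\sqrt k\,m^{3/4}\epsilon^{-1/4}\big)=\tilde O\big(\sqrt{k/\epsilon}+m^{3/2}\sqrt k\big).$$
Let $\tilde Q$ have the estimated first row and column, and the identity elsewhere. At a coordinate vector $(v_0,v_1)$, its error is $O(\zeta')(\epsilon'v_0^2+\gamma\|v_1\|^2)\le O(\zeta')E_{Q_1}\le\zeta E_Q$. ∎

For an integer $1\le a\le p$, set
$$P_a=Q+\tfrac apE_Q,\qquad \tilde P_a=\tilde Q+\tfrac apE_{\tilde Q},\qquad C_a=\{y:\ t(y)>\tilde P_a(y)^{1/2}\}.$$
The map $Q\mapsto E_Q$ is monotone and positively homogeneous, and $|\tilde Q-Q|\le\zeta Q$. Hence
$$|\tilde P_a-P_a|\le2\zeta E_Q,\qquad Q\le\tilde P_a\le Q+2E_Q.\tag{3}$$
In particular, each $C_a$ is an inner approximation of the corresponding constraint of $\mathcal D^\ell$. It nevertheless reaches halfway to many feasible points.

**Lemma 4.** *If $y\in\mathcal D^{\ell-1}$ and $t(y)\le\Gamma t(x)$, then $(x+y)/2\in\operatorname{cl}C_a$. Moreover, $B(x,\beta)\subseteq\operatorname{cl}C_a$ and $t(x)^2-\tilde P_a(x)\ge\epsilon't(x)^2$.*

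*Proof.* Let $\sigma_x,\sigma_y$ be the values of $\kappa_{\ell-1}s_{i0}$ at $x,y$. The quantity $Q^\perp(y)=Q^\perp(x+y)$ is the squared distance from $s_{i1}(y)$ to the span of $s_{i1}(x)$. Therefore $s_{i1}(x)^\top s_{i1}(y)\le\sigma_x(\sigma_y^2-Q^\perp(y))^{1/2}$, and
$$(\sigma_x+\sigma_y)^2-Q(x+y)\ge2\sigma_x\Big(\sigma_y-\sqrt{\sigma_y^2-Q^\perp(y)}\Big)\ge Q^\perp(y)/\Gamma=2\gamma Q^\perp(x+y).$$
Here $x+y$ is the sum in $\mathbb R^{m+1}$. By (3), $\tilde P_a(x+y)\le(1+2\epsilon')(\sigma_x+\sigma_y)^2$. Since $\kappa_\ell^2/\kappa_{\ell-1}^2\ge1+8\epsilon'$, the first claim follows, and $y=x$ gives the third. The affine function $t$ is nonnegative on $B(x,2\beta)$, so it is at most $2t(x)$ there. This gives the second claim. ∎

### 3.2 Jordan algebra and the score of a cone

A *state* is a pair $z=(y,\Sigma)$, where $\Sigma$ is a positive definite $m\times m$ matrix. Two states $z,z'$ are joined by the *geodesic*
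$$z(\tau)=\big(y+\tau h,\ \Sigma^{1/2}e^{\tau Z}\Sigma^{1/2}\big),\qquad \tau\in[0,1],\quad Z=Z^\top.$$
The *distance* from $z$ to $z'$ is $r=(\|h\|_{\Sigma^{-1}}^2+\|Z\|_F^2)^{1/2}$. If $r\le1$, the distance from $z'$ to $z$ is at most $2r$. Convexity of a function of states always means convexity along geodesics. A dot denotes differentiation in $\tau$.

Fix one set $C=C_a$ and define
$$\phi(y)=-\log\frac{t(y)^2-\tilde P_a(y)}{t(x)^2},\qquad H=\nabla^2\phi(y),\qquad\psi=\operatorname{tr}(\Sigma H),\qquad \rho(z)=\psi\,e^{\alpha\phi(y)} .$$
We call $\rho$ the *score*, and set $\rho=\infty$ for $y\notin C$. A constant constraint has $\rho\equiv0$ and can be ignored.

Write $\tilde P_a=\|B\,\cdot\|^2$, so that $s(y)=(t(y),B(1,y))$ lies in the interior of a Lorentz cone for $y\in C$. We recall some facts from [2, 20]. An automorphism $G$ of this cone maps $s(y)$ to $e=(1,0)$. For a direction $h$, let $d=G(s(y+h)-s(y))$, with eigenvalues $\mu_\pm=d_0\pm\|d_1\|$. Then
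$$\phi(y+\tau h)=\phi(y)-\log(1+\tau\mu_+)(1+\tau\mu_-),\qquad\|h\|_H^2=\mu_+^2+\mu_-^2 .\tag{4}$$
Consequently $|t(h)|\le t(y)\|h\|_H$, and $y\pm h\in\operatorname{cl}C$ implies $\|h\|_H^2\le2$. If $\|h\|_H<1$, then $H(y+h)$ lies between $(1-\|h\|_H)^2H$ and $(1-\|h\|_H)^{-2}H$.

**Lemma 5.** *Let $y\in C$.*

*(a) Along a geodesic from $z$, put $\chi^2=\|h\|_H^2+\operatorname{tr}(Z^2\Sigma^{1/2}H\Sigma^{1/2})/\psi$. At $\tau=0$,*
$$|\dot\rho|\le3\rho\chi,\qquad\ddot\rho\ge\frac{\alpha}{32}\rho\chi^2 .$$
*In particular, $\rho$ is convex.*

*(b) If $\|y\|\le R$ and $\rho(z)\le3$, then $\psi\le9$, and $|\log(\rho(z')/\rho(z))|\le12r$ for $z'$ at distance $r\le1/12$.*

*(c) For $y'\in\operatorname{cl}C$, put $\omega(y')=2(Gs(y'))_0\ge0$. With $h=y'-y$ and $Z=0$,*
$$\dot\rho/\rho\le3-\alpha\omega(y'),\qquad\|h\|_H\le\omega(y')+2,\qquad\phi(y)-\phi(y')\le2\log\omega(y').$$

*Proof.* (a) Let $\mathrm{Arw}(d)$ be the matrix of Jordan multiplication by $d$. The Hessian of $-\log\det$ at $e+\tau d$ is twice the quadratic representation of $(e+\tau d)^{-1}$. That representation has the expansion
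$$I-2\tau\,\mathrm{Arw}(d)+\tau^2\big(2\,\mathrm{Arw}(d)^2+\mathrm{Arw}(d\circ d)\big)+O(\tau^3).$$
Let $M=\sqrt2\,G(\nabla s)\Sigma^{1/2}$, so that $\psi=\|M\|_F^2$, and let $X=MZ-2\,\mathrm{Arw}(d)M$. Then
$$\dot\psi=\langle M,X\rangle,\qquad\ddot\psi=\|X\|_F^2+2\langle M,\mathrm{Arw}(d\circ d)M\rangle\ge\|X\|_F^2 .$$
Put $\xi=\|X\|_F/\|M\|_F$. Using $\dot\phi^2\le2\ddot\phi=2\|h\|_H^2$ and $\alpha\le1/4$,
$$\ddot\rho/\rho\ge(\xi-\alpha|\dot\phi|)^2+\alpha\ddot\phi\ge\tfrac12\xi^2+\tfrac\alpha2\|h\|_H^2 .$$
Since $\|\mathrm{Arw}(d)\|\le\|h\|_H$, we have $\xi^2\ge\|MZ\|_F^2/(2\psi)-4\|h\|_H^2$. Replacing $\xi^2/2$ by the smaller quantity $\alpha\xi^2/16$ gives the second bound. The first follows from $|\dot\rho|/\rho\le\xi+\alpha|\dot\phi|$. The same calculation applies at any $\tau$, with the factor $\Sigma^{1/2}e^{\tau Z/2}$ in place of $\Sigma^{1/2}$.

(b) Nonnegativity of $t$ on $B(x,\beta)$ gives $t(y)\le(1+2R/\beta)t(x)$. Thus $\alpha\phi\ge-1$, so $\psi\le9$ and $H\preceq9\Sigma^{-1}$. Over distance $r$, the matrices $\Sigma$ and $H$ change by factors at most $e^r$ and $e^{8r}$, and $\phi$ changes by at most $8r$.

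(c) Here $d=Gs(y')-e$. The vector $Gs(y')$ has two nonnegative eigenvalues with sum $\omega(y')$. Hence $\mathrm{Arw}(d)\succeq-I$, which gives $\dot\psi\le2\psi$. Also $\dot\phi=2-\omega(y')$. The other two claims follow from (4). ∎

### 3.3 The potential and its central path

Fix a model of every cone. Independently for each $i$, draw a *label* $a_i=(a_{i1},a_{i2})\in\{1,\dots,L^2\}^2$ with probability proportional to $e^{-(a_{i1}+a_{i2})/L}$. For $a\in\{1,\dots,p\}^2$, let
$$u_{i,a}(z)=e^{a_2}\rho_{i,a_1}(z)^p,$$
where $\rho_{i,a_1}$ is the score of $C_{i,a_1}$. We write $u_i,\rho_i,C_i,H_i,\dots$ for the objects belonging to the drawn label, and $\mathcal C=\bigcap_i\operatorname{cl}C_i\subseteq\mathcal D^\ell$. Cone $i$ is *active* if $u_i>1$. Define
$$\Phi(z)=-Tb^\top y+\lambda\big(\|y-x\|^2+\operatorname{tr}\Sigma\big)-\log\det\Sigma+\eta\sum_{i=0}^n(u_i(z)-1)_+^2 .$$
This function is convex and continuously differentiable on its domain, and its sublevel sets are compact. Its minimizers are called *path points*.

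The parameters move in two stages. First $T=1/R$, and $\lambda$ decreases to $R^{-2}$ from $\lambda_0$, the least power of two that is at least $64m/\beta^2$. Then $\lambda=R^{-2}$, and $T$ increases to a given power of two $T_{\max}\le80m/\delta$.

Let $J$ be the least integer with $2^J>15\sqrt m/(c_0\alpha r_0)$. Each step changes the moving parameter by the factor $2^{1/2^J}$. The length of each stage is therefore a multiple of $2^J$, and there are $O(L2^J)=\tilde O(\sqrt m)$ steps in all. Let $z_\nu$ be the path point at step $\nu\ge0$.

## 4 Technical Results

### 4.1 Properties of path points

The results of this subsection hold for every choice of labels. At a path point, put $w_i=2\eta p\,u_i(u_i-1)_+$. This is the derivative of the $i$th penalty with respect to $\log\rho_i$.

**Lemma 6.** *Every path point satisfies the following.*

*(a) $\Sigma^{-1}=\lambda I+\sum_i(w_i/\psi_i)H_i$ and $\lambda\operatorname{tr}\Sigma+\sum_iw_i=m$. All cones have $\rho_i\le2$ and $\psi_i\le9$.*

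*(b) For $y'\in\mathcal C$, $\ \alpha\sum_iw_i\omega_i(y')+Tb^\top(y'-y)+2\lambda(y-x)^\top(y-y')\le3m$.*

*(c) $\Sigma^{-1}\preceq15(\lambda I+\sum_iw_iH_i)$.*

*Proof.* (a) The first identity is stationarity in $\Sigma$. Multiply it by $\Sigma$ and take traces to get the second. Then $w_i\le m$ gives $u_i\le1+\sqrt{m/\eta}\le e^L$, so $\rho_i\le2$. Lemma 5(b) bounds $\psi_i$.

(b) The derivative of $\Phi$ in the direction $y'-y$ vanishes. Apply Lemma 5(c).

(c) Taking $y'=x$ in (b) gives $\alpha w_i\omega_i(x)\le3m+2RT$. Suppose $w_i\ge1/(2n+2)$. By Lemmas 4 and 5(c),
$$\phi_i(y)\le\log(1/\epsilon')+2\log\omega_i(x)\le L .$$
An active cone has $\rho_i\ge1/e$, so $\psi_i\ge e^{-2}$. The remaining cones have total weight at most $1/2$, so they contribute at most $\Sigma^{-1}/2$ to the identity in (a). Since $2e^2<15$, the claim follows. ∎

**Lemma 7** (growth). *If $z$ is a path point and $z'$ is at distance $r\le r_0$, then $\Phi(z')\ge\Phi(z)+c_0\alpha r^2$. In particular, path points are unique.*

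*Proof.* Each penalty is a convex function of $\rho_i$. Replace it by its tangent at $\rho_i(z)$. This gives a minorant $\Xi$ of $\Phi$ with the same value at $z$ and derivative zero there.

Along the geodesic, $\rho_i$ and $\chi_i^2$ stay above half their initial values, by Lemma 5(b) and its proof. Using Lemma 5(a), with all quantities on the right evaluated at $z$,
$$\ddot\Xi(\tau)\ge\frac{\alpha}{128}\Big(\lambda\|h\|^2+\lambda\operatorname{tr}(Z^2\Sigma)+\sum_iw_i\chi_i^2\Big).$$
The terms in $Z$ sum to $\|Z\|_F^2$ by Lemma 6(a). The terms in $h$ sum to at least $\|h\|^2_{\Sigma^{-1}}/15$ by Lemma 6(c). Integrate twice. ∎

**Lemma 8** (short steps). *The distance from $z_{\nu-1}$ to $z_\nu$ is at most $2r_0$.*

*Proof.* Write the changing term of $\Phi$ as $\mu f$, where $\mu$ is $\lambda$ or $T$. Let $z$ be the one of the two path points with the smaller $\mu$. Consider a direction of length $r$ at $z$.

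By Lemma 6(a), $\sum_i w_i\chi_i^2\le9r^2$. Lemma 5(a) and Cauchy–Schwarz then bound the derivative of the penalties by $9\sqrt m\,r$. The derivative of $\log\det\Sigma$ is at most $\sqrt m\,r$ in absolute value. The term whose parameter is fixed contributes at most $5\sqrt m\,r$, because $\Sigma\preceq I/\lambda\preceq R^2I$. Stationarity now gives $\mu|\dot f|\le15\sqrt m\,r$.

The coefficient increases by at most $2^{-J}\mu$, and $f$ is convex. At distance $r_0$ from $z$, the new potential therefore exceeds its value at $z$ by at least $c_0\alpha r_0^2-15\cdot2^{-J}\sqrt m\,r_0>0$. Its minimizer lies within distance $r_0$ of $z$. ∎

**Lemma 9** (centrality). *Let $z$ be a path point with $\lambda=R^{-2}$, and let $y'\in\mathcal C$. Then $Tb^\top(y'-y)\le5m$. If also $Tb^\top(y-y')\le80m$, then $t_i(y')\le\Gamma t_i(y)/8$ for every $i$.*

*Proof.* We have $2\lambda(y-x)^\top(y-y')\ge-\lambda\|y'-x\|^2/2\ge-2$. Lemma 6(b) gives the first claim. Under the additional hypothesis it also gives $\sum_i w_i\omega_i(y')\le85mL$.

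Let $h=y'-y$ and $r=\|h\|_{\Sigma^{-1}}$. Then $\|h\|_{H_i}\le\min\{3r,\omega_i(y')+2\}$, and Lemma 6(c) yields
$$r^2\le15\Big(4+3r\sum_iw_i(\omega_i(y')+2)\Big).$$
Thus $r=O(mL)$. Finally, $t_i(y')\le(1+3r)t_i(y)$, which proves the claim for $C_1$ large. ∎

### 4.2 Counting the cones that approach the path

For a shift $v\in\mathbb Z_{\ge0}^2$, write $|v|=v_1+v_2$. The *depth* of cone $i$ at $z$ is the least $|v|<L$ for which $u_{i,a_i+v}(z)>1$. If there is no such shift, the depth is $L$. Active cones have depth zero.

**Lemma 10.** *We have $z_0=(x+b/(2R\lambda_0),\,I/\lambda_0)$, and every cone has depth $L$ at $z_0$.*

*Proof.* The stated pair minimizes $\Phi$ without its penalties. Its first component lies in $B(x,\beta/2)$. By Lemma 4 and (4), every set $C_{i,a}$ has $H\preceq8I/\beta^2$ there. Concavity of $(t^2-\tilde P_a)^{1/2}$ gives $\phi\le\log(4/\epsilon')\le L$. So every score is at most $e/8<1/e$, and $u_{i,a}<1$ for all $a\in\{1,\dots,p\}^2$. ∎

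Fix steps $\nu'<\nu$. A cone *crosses* if its depth at $z_{\nu'}$ exceeds its depth at $z_\nu$ by at least three. It *enters* if $u_i(z_{\nu'})\le1$ and $u_i(z_\nu)>e$. The algorithm pays for crossing cones, whereas the potential controls only entering cones. The random labels connect the two.

**Lemma 11** (exchange). *Over the random labels,*
$$\mathbb E\,\#\{\text{crossing cones}\}\le1+e(L+1)^2\,\mathbb E\,\#\{\text{entering cones}\}.$$

*Proof.* Suppose cone $i$ crosses. Let $v^0$ attain its depth at $z_\nu$, and put $v=v^0+(0,2)$ and $u'=u_{i,a_i+v}$. Then
$$u'(z_\nu)>e^2,\qquad u'(z_{\nu'})\le1,\qquad u_i(z_{\nu'})\le1 .$$
We claim that cone $i$ enters when its label is changed to $a_i+v$.

The old and new penalties both vanish to first order at $z_{\nu'}$, so that path point is unchanged. Let $z''$ be the new path point at step $\nu$, and suppose that $u'(z'')\le e$. By Lemma 5(b), $u'\le e^{5/4}$ within distance $r_0$ of $z''$. The new penalty is at most $7\eta$ there.

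Let $\Phi^-$ be the potential at step $\nu$ with cone $i$ omitted. By Lemma 7, at distance exactly $r_0$ from $z''$,
$$\Phi^-\ge\Phi^-(z'')+c_0\alpha r_0^2-7\eta>\Phi^-(z'').$$
Hence $\Phi^-$ has a minimizer, and all its minimizers satisfy $u'\le e^{5/4}$. There are two cases.

- Cone $i$ was inactive at $z_\nu$. Then $z_\nu$ minimizes $\Phi^-$, contradicting $u'(z_\nu)>e^2$.
- Cone $i$ was active at $z_\nu$. Then $v=(0,2)$ and $u_i=e^{-2}u'$. A minimizer of $\Phi^-$ has $u_i<1$, so it minimizes $\Phi$ and equals $z_\nu$. This contradicts activity.

The claim follows. The probability that a coordinate of $a_i$ exceeds $L^2-L$ is at most $2e^{1-L}\le1/(n+1)$. Otherwise $a_i+v$ is a possible label, and its probability is at least $1/e$ times that of $a_i$. Sum over $i$ and over the at most $(L+1)^2$ shifts. ∎

For $\nu\ge1$, let $j(\nu)$ be the largest $j\le J$ such that $2^j$ divides $\nu$. Put $\nu^-=\nu-2^{j(\nu)}$ if $j(\nu)<J$, and $\nu^-=0$ otherwise. Let $N_\nu$ count the cones that cross between steps $\nu^-$ and $\nu$.

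**Proposition 2.** *We have $\mathbb E\sum_\nu N_\nu=\tilde O(m)$ and $\mathbb E\sum_\nu\sqrt{N_\nu+1}=\tilde O(\sqrt m)$.*

*Proof.* Within a stage, write the changing term as $\mu f$, up to an additive constant. Take $f=\|y-x\|^2+\operatorname{tr}\Sigma$ in the first stage and $f=\max_{y'\in\mathcal C}b^\top(y'-y)$ in the second. Lemmas 6(a,b) and 9 give $0\le\mu f\le5m$ at path points.

Let $z,z'$ be path points with coefficients $\mu<\mu'$, and suppose $N$ cones enter between them. At the geodesic midpoint, the penalty of an entering cone is at most a quarter of its larger endpoint value. It is therefore at least $\eta(e-1)^2/4\ge\eta/2$ below the average of its endpoint values. All other terms are convex and $z$ minimizes $\Phi_\mu$, so
$$\eta N\le\Phi_\mu(z')-\Phi_\mu(z)\le(\mu'-\mu)\big(f(z)-f(z')\big).\tag{5}$$
The last inequality uses that $z'$ minimizes $\Phi_{\mu'}$.

Fix $j<J$ and split a stage into windows of $2^j$ steps. Order their endpoints by increasing coefficient. Then $\mu_{s+1}=(1+\vartheta)\mu_s$ with $\vartheta\le2^{j-J}$. Summation by parts gives
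$$\sum_s(\mu_{s+1}-\mu_s)(f_s-f_{s+1})\le\vartheta\Big(\mu_0f_0+\sum_{s\ge1}(\mu_s-\mu_{s-1})f_s\Big)=O(mL2^{j-J}).$$
By (5), the windows with $j(\nu)=j$ contain $O(mL2^{j-J}/\eta)$ entries in total. This also holds for $j=J$. In that case there are $O(L)$ windows, and each has at most $m/\eta$ entering cones, since these have $w_i\ge\eta$.

There are $O(L2^{J-j})$ steps with $j(\nu)=j$. By Lemma 11,
$$\mathbb E\sum_{j(\nu)=j}(N_\nu+1)=\tilde O(m2^{j-J}+2^{J-j}).$$
By Cauchy–Schwarz, $\mathbb E\sum_{j(\nu)=j}\sqrt{N_\nu+1}=\tilde O(\sqrt m+2^{J-j})$. Sum both estimates over $j$ and use $2^J=\tilde O(\sqrt m)$. ∎

### 4.3 Estimating depth without a model

**Lemma 12.** *Given a state $z$ and the labels, the depth of cone $i$ can be computed to within one, with high probability, using $\tilde O(q_i)$ queries and no knowledge of its model.*

*Proof.* We first compare a model with the exact form. If $t(y)\le0$, all scores are infinite, so assume $t(y)>0$. Fix $a<p$, and let $g=t^2-P_a$ and $E=E_Q$.

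*Case 1: $g(y)\le E(y)/(2p)$.* By (3), $y\notin C_{a+1}$ for every model.

*Case 2: $g(y)>E(y)/(2p)$.* Let $H$ be the Hessian of $-\log g$, and take $\|h\|_H\le1$. Put $\tau=t(h)/t(y)\in[-1,1]$. The form $t$ vanishes at $h-\tau y$, so (4) gives
$$E(h-\tau y)\le P_a(h-\tau y)=-g(y)(\mu_+-\tau)(\mu_--\tau)\le4g(y).$$
Thus $E(y)$ and $E(h)$ are $O(p)g(y)$. By (3), passing to a model changes each of the bilinear values $g(y,y)$, $g(y,h)$, $g(h,h)$ by $O(p\zeta)g(y)$. By (4), these values are at most $g(y)$ in absolute value, and
$$\|h\|_H^2=\frac{4g(y,h)^2}{g(y)^2}-\frac{2g(h,h)}{g(y)} .$$
Hence $H$ and $g(y)$ change by factors $1+O(p\zeta)$. For $c$ small, $\rho^p$ changes by a factor at most $e^{1/4}$.

We now describe the test. Draw $d=O(p^2L)$ independent directions $h_1,\dots,h_d\sim N(0,\Sigma)$, shared by all cones. Gaussian quadratic form concentration applies to each exact Hessian arising in Case 2. With high probability, $d^{-1}\sum_s\|h_s\|_H^2$ is within a factor $e^{1/(4p)}$ of $\operatorname{tr}(\Sigma H)$ for all of them.

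Restrict $Q_i$ to the span of $x,y,h_1,\dots,h_d$. Lemma 1(b) approximates this restriction to relative error $\zeta\epsilon'$ with $\tilde O(q_i)$ queries. The span contains $x$, so restriction commutes with $Q\mapsto E_Q$, and the result is a model on that span. Compute the depth from this model, using the sample average in place of the trace.

In Case 2, the estimated and actual values of $u_{i,(a,a_2)}$ differ by a factor less than $e$. If either exceeds one, the other does so after the shift $(0,1)$. In Case 1, both are infinite after the shift $(1,0)$. The two depths therefore differ by at most one. ∎

## 5 Analysis of the Quantum Interior Point Method for SOCOPs

### 5.1 Following the path

Let $D_j=1+6j$. For $C$ large, $D_J+7\le L$. For a working set $W$, let $\Phi^W$ be $\Phi$ with only the penalties of the cones in $W$. The algorithm tolerates an error of two in the depth estimates; the spare unit is used in Section 5.3.

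**Algorithm 1** (one round)

*Input:* a round number $\ell$, an anchor $x$ satisfying (2), and $T_{\max}$.

1. Draw the labels. Set $W=\{0,\dots,\min(m,n)\}$ and compute models of these cones.
2. For each step $\nu=1,2,\dots$ of the two stages:
   - Compute the minimizer $z_\nu$ of $\Phi^W$.
   - Scan by Lemma 2, accepting a cone outside $W$ if its estimated depth at $z_\nu$ is at most $D_{j(\nu)}+2$.
   - Add the returned cones to $W$ and compute their models.
3. Return the component $y$ of the last state.

**Proposition 3.** *Except with negligible probability, Algorithm 1 follows the central path of Section 3.3. Its number of queries is then bounded by a random variable whose expectation is at most (1).*

*Proof.* Imagine that the model procedure is run for every cone before the labels are drawn, and that its output is revealed only when the cone joins $W$. This does not change the distribution of the execution. The models are independent of the labels, so Section 4 applies.

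We show by induction that $z_\nu$ is the true path point and that, after step $\nu$, every cone outside $W$ has depth greater than $D_{j(\nu)}$. Lemma 10 starts the induction. A cone outside $W$ has depth at least two at $z_{\nu-1}$, so $u_i(z_{\nu-1})\le1/e$. Lemmas 5(b) and 8 give $u_i(z_\nu)\le e^{-1/2}$. Thus $\Phi^W=\Phi$ near $z_\nu$. By Lemma 7 and convexity, $z_\nu$ is the unique minimizer of $\Phi^W$. The scan then restores the depth condition.

A cone added at step $\nu$ has depth at most $D_{j(\nu)}+4$. At step $\nu^-$ its depth was at least $D_{j(\nu)}+7$, because either $\nu^-=0$ or $j(\nu^-)>j(\nu)$. Hence at most $N_\nu$ cones are added.

By Lemmas 2 and 12 and Proposition 2, the scans have expected cost $\tilde O((m\sum_{i>m}q_i^2)^{1/2})$. The expected number of added cones is $\tilde O(m)$. None is larger than any of the cones $1,\dots,m$, so Lemma 3 bounds the cost of all models by (1). ∎

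### 5.2 Iterative refinement and convergence

Put $\ell_1=1+2\log_2R$ and $G_\ell=2R\,(7/8)^{(\ell-\ell_1)_+}$. The early rounds center the anchor, and the later rounds reduce the optimality gap.

**Algorithm 2** (QIPM for SOCOPs)

1. Set $x_1=0$.
2. For $\ell=1,2,\dots$, while $G_\ell>\delta$:
   - Run Algorithm 1 with anchor $x_\ell$, taking $T_{\max}$ to be the least power of two that is at least $40m/G_\ell$. Call its output $y$.
   - Set $x_{\ell+1}=(1-\delta/(4R))\,y$.
3. Among all anchors and outputs, return a point of largest objective value.

**Theorem 3.** *If every round follows its central path, Algorithm 2 returns an $(\epsilon,\delta)$-solution after at most $L$ rounds.*

*Proof.* The bound on the number of rounds follows from the definition of $G_\ell$. The output of round $\ell$ lies in $\mathcal D^\ell\subseteq\mathcal D_0$. Mixing it with $B(0,1/R)$ shows that the next anchor satisfies (2). All candidates are therefore feasible.

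Let $y^*$ attain $\mathrm{OPT}_\epsilon$. We may assume that no output has value at least $\mathrm{OPT}_\epsilon$. Put $y_\ell=\min\{1,2^{\ell-1}/R^2\}\,y^*\in\mathcal D_\epsilon$. We prove that
$$s_{i0}(y_\ell)\le\Gamma s_{i0}(x_\ell)\ \text{ for all }i,\qquad b^\top(y_\ell-x_\ell)\le G_\ell .\tag{6}$$
For $\ell=1$ this holds because $\|y_1\|\le1/R$.

Assume (6), and let $y$ be the output of round $\ell$. By Lemma 4, $y'=(x_\ell+y_\ell)/2$ lies in $\mathcal C$. We also have $b^\top(y-y')\le G_\ell$. For $\ell<\ell_1$ this follows from $G_\ell=2R$, and for $\ell\ge\ell_1$ it follows from $b^\top y<b^\top y^*$ and (6).

Since $T_{\max}G_\ell\le80m$, Lemma 9 applies. Using that $s_{i0}$ is affine and nonnegative at $0$ and $x_\ell$,
$$s_{i0}(y_{\ell+1})\le2s_{i0}(y_\ell)\le4s_{i0}(y')\le\tfrac\Gamma2s_{i0}(y)\le\Gamma s_{i0}(x_{\ell+1}).$$
The second part of (6) is automatic up to round $\ell_1$. For $\ell\ge\ell_1$, Lemma 9 gives
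$$b^\top(y^*-x_{\ell+1})\le\frac{G_\ell}2+\frac{5m}{T_{\max}}+\frac\delta4\le\frac78G_\ell .$$
Thus the last anchor has value at least $\mathrm{OPT}_\epsilon-\delta$. ∎

### 5.3 Overall running time

*Proof of Theorem 1.* Combine Proposition 3 and Theorem 3. Abort if the number of queries, or the total number of models computed, exceeds a large constant times its expected bound. Markov's inequality gives success probability at least $2/3$.

For the running time, we count elementary functions and Gaussian sampling as real operations, and charge $\mathrm{poly}(m)$ for an eigendecomposition. The subroutines of Section 2 then use $\mathrm{poly}(m,L)$ operations per query. Two further tasks remain.

First, the labels need not be written down. A quantum algorithm with $S$ queries to a uniformly random string behaves identically on a $2S$-wise independent string. With QRAM, such a string can be simulated with polylogarithmic overhead [6].

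Second, it suffices to compute each $z_\nu$ to distance $r_0/4$. By Lemma 5(b), this changes depths by at most one, which the thresholds allow. Freeze the metric on $y$ at the previous approximation. The states then form a Hadamard manifold of bounded curvature, and the ball of radius $3r_0$ about that approximation contains $z_\nu$.

On this ball, $\Phi^W$ has Lipschitz constant $\mathrm{poly}(m,L)$. This follows from Lemmas 5 and 6(a), the derivative bounds in Lemma 8, and $|W|=\tilde O(m)$. Lemma 7 holds for $\Phi^W$, since its proof uses only active cones. An objective error $\xi=1/\mathrm{poly}(L)$ therefore suffices. For a convex function with Lipschitz constant $\Lambda$ on such a ball, the projected Riemannian subgradient method reaches error $\xi$ in $O(\Lambda^2/\xi^2)$ iterations [24]. Each path point thus costs $\mathrm{poly}(m,L)$ operations and no row queries. ∎

*Proof of Corollary 2.* Let $y^*$ solve (D), and put $y=(1-\delta/R)y^*$. Since $0\in\mathcal D_{1/R}$,
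$$\|s_{i1}(y)\|\le s_{i0}(y)-\delta s_{i0}(0)/R^2 .$$
Assumption 1 gives $s_{i0}(y)\le2R^2s_{i0}(0)$. Hence $y\in\mathcal D_\epsilon$ for $\epsilon=\delta/(2R^4)$, and $\mathrm{OPT}_\epsilon\ge\mathrm{OPT}_0-\delta$. Apply Theorem 1, use $q_i\le k_i$, and replace $\delta$ by $\delta/2$. ∎

## 6 Lower Bounds

Write $\mathsf Q(f)$ for the bounded-error quantum query complexity of a partial Boolean function. We use three known results.

- Block composition satisfies $\mathsf Q(f\circ g)=\Theta(\mathsf Q(f)\mathsf Q(g))$ [15, 16, 21].
- Distinguishing Hamming weight $w$ from $w+1$ among $N$ bits requires $\Omega(\sqrt{(w+1)(N-w)})$ queries [19]. In particular, OR requires $\Omega(\sqrt N)$ queries and parity requires $\Omega(N)$.
- A Hamming weight promised to be at most $w\ge1$ can be determined with $O(\sqrt{Nw})$ queries [9].

*Proof of Theorem 2.* Fix $s\le n$, and let $m'=\min\{s,m\}$ and $k=k_s$. We prove the bound $\Omega(q_s\sqrt{sm'})$.

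From the first $s$ cones, form $m'$ groups of $\lfloor s/m'\rfloor$ cones. We use only $k$ coordinates of each and set the others to zero. Unused cones have the constant slack $(1,0)$. Let $b^\top y=\sum_{g\le m'}y_g/\sqrt{m'}$, and let $R$ be the least power of two that is at least $4\sqrt m$.

For $k\ge2$, put $w=\lfloor\min\{(k-1)/2,\epsilon_0/\epsilon\}\rfloor$ and $\Delta=\sqrt{w+1}-\sqrt w$. A cone $i$ in group $g$ has slack
$$s_i(y)=\big(\sqrt w+\Delta(2-y_g),\ d_i\big),$$
where $d_i\in\{0,1\}^{k-1}$ has weight $w+f_i$ and $f_i\in\{0,1\}$. For $k=1$, put $w=0$ and $s_i(y)=2-f_i-y_g$. In both cases the constraint says $y_g\le2-f_i$. A row query can be simulated with $O(1)$ bit queries.

Let $F_g$ be the OR of the bits $f_i$ in group $g$. Each $F_g$ is a copy of one partial function $F$, and by composition $\mathsf Q(F)=\Omega(q_s\sqrt{s/m'})$.

Since $\sqrt w/\Delta\le2w+1$, the narrowed constraints of group $g$ hold whenever $y_g\le2-F_g-\epsilon(2w+3)$. Moreover, $\epsilon(2w+3)\le5\epsilon_0$. Assumption 1 therefore holds for small $\epsilon_0$, and every $(\epsilon,\delta)$-solution satisfies
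$$y_g\le2-F_g,\qquad\sum_{g\le m'}(2-F_g-y_g)\le6\epsilon_0m' .$$
Rounding $2-y_g$ recovers all but at most $12\epsilon_0m'$ of the bits $F_g$.

If $12\epsilon_0m'<1$, there are no errors. Otherwise, counting and composition determine the parity of the number of errors with $O(\sqrt{\epsilon_0}\,m'\mathsf Q(F))$ further queries. We then know the parity of $F_1,\dots,F_{m'}$, which requires $\Omega(m'\mathsf Q(F))$ queries. The two implied constants are absolute. For $\epsilon_0$ small enough, the SOCOP algorithm must therefore have made $\Omega(m'\mathsf Q(F))=\Omega(q_s\sqrt{sm'})$ queries.

Let $V=\max_sq_s\sqrt{s\min\{s,m\}}$. Then $q_i\le V/i$ for $i\le m$, and $mq_i^2\le V^2/i$ for $i>m$. Hence $\mathcal Q=O(V\log2n)$, which proves the quantum bound.

For the classical bound, use one group, $w=0$, and all coordinates of every cone. A solution then detects a single nonzero bit among at least $K/2$ bits, which requires $\Omega(K)$ classical queries. ∎

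*Proof of Corollary 1.* In cases (i) and (ii), $\min\{k_i,m^{3/2}\sqrt{k_i}\}\le q_i$. In case (iii), suppose that neither (i) nor (ii) holds. Then $n>m$ and $\mathcal Q=\Theta(\sqrt{mnk/\epsilon})=\Omega(m^{5/2}\sqrt k)$. In each case (1) is $\tilde O(\mathcal Q)$. ∎

## 7 Conclusion

We have given a QIPM for SOCOPs that returns exactly feasible points from inexact information about the cones, with no dependence on the conditioning of a Newton system. In the regimes of Corollary 1, its query complexity is optimal up to polylogarithmic factors, jointly in the number of variables, the number of cones, their dimensions and the accuracy.

Two questions remain open. For a few large cones at moderate accuracy, the second term of (1) dominates, and we have no matching lower bound. We have also not optimized the factor $\mathrm{poly}(m)$ in the running time, so the question raised in [7] remains unresolved for $m=\Theta(K)$.
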